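# Inconsistency of combine-split resampling on infinite state spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combine-split resampling, introduced by Griffin, Jenkins, Roberts and Spencer for simulating quasi-stationary distributions, keeps every occupied state and spreads the spare particles over these states. We ask whether, when they are spread uniformly, a larger number $M$ of particles gives more particles per state or only more states. For the linear birth-death process we prove that the sampler is consistent at a fixed time if and only if the number of resampling steps is $o(M)$. Under continuous resampling the occupied set tunes itself to a critical point, where the number of particles per state is an explicit constant. The spacings between occupied states then follow the limiting conditional distribution, but the weights do not, even after averaging over time. The total weight decays at a rate of order $M$. For birth-death processes with rates bounded above and below, the sampler fails in the long run at every fixed resampling interval.

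*Keywords:* Quasi-stationary distributions; resampling methods; Sequential Monte Carlo; branching-coalescing random walk

## 1. Introduction

A Sequential Monte Carlo (SMC) sampler for a process conditioned on survival tends to have few particles in the tail of its target. Griffin, Jenkins, Roberts and Spencer [6] proposed combine-split resampling as a remedy. It moves no weight and gives up no occupied state. They tested it on the linear birth-death process, sending spare particles to uniformly chosen occupied states, and it reached further into the tail than particle refilling.

Such a rule gives the most remote state as many particles as the most important one, and these particles go on to find states that are more remote still. In this paper we determine where the expansion stops. It can continue until there are boundedly many particles per state, however large $M$ is.

### 1.1. Limiting conditional distributions and their simulation

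Let $(X(t))_{t\ge0}$ be a Markov process on $\{0,1,2,\dots\}$, started at $1$ and absorbed at $0$, with rates $q(x,y)$ and semigroup $P_t$. Write $\pi_t$ for the law of $X(t)$ given $X(t)>0$. If $\pi_t$ converges to a probability distribution $u$, then $u$ is the *limiting conditional distribution* (LCD).

The continuous-time form of particle refilling is the Fleming-Viot system. For subcritical branching processes, including the linear birth-death process, Asselah, Ferrari, Groisman and Jonckheere [2] proved that it is consistent both at fixed times and in equilibrium. Time-uniform bounds for standard selection rules on non-compact spaces are given in [5], and the limit of frequent resampling for standard schemes is studied in [3]. These results do not cover combine-split resampling.

Combine-split resampling is a weighted ensemble method [8] with one bin per state. Without absorption, such methods satisfy an ergodic theorem for any fixed number of particles [1]. The nearest observation to ours that we know is in [10], where spreading a fixed budget uniformly over more bins is shown to be capable of raising the asymptotic variance. Here the sampler itself generates the number of bins, and the law of large numbers fails.

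### 1.2. Motivating example: linear birth-death process

Except in Section 6, $q(x,x+1)=\beta x$ and $q(x,x-1)=\gamma x$, with $0<\beta<\gamma$. Put
$$r=\beta/\gamma,\qquad \sigma=\beta+\gamma,\qquad \alpha=\gamma-\beta .$$
The LCD is $u_k=(1-r)r^{k-1}$ and the decay parameter is $\alpha$; see [4]. The law $\pi_t$ is geometric, and $\pi_t(1)=(1-r)/(1-re^{-\alpha t})$ is strictly decreasing in $t$.

Take $\beta=0.4$ and $\gamma=1$, as in [6], resample continuously, and let $M\to\infty$. Our results give the following.

- There are about $1.51$ particles per occupied state in equilibrium.
- The time-averaged histogram has $\ell^1$ error at least $0.06$.
- The estimated survival probability decays at rate at least $0.057M$, whereas the true rate is $0.6$.

Section 2 defines the sampler, and Section 3 finds how often it may resample. Section 4 describes the equilibrium under continuous resampling and the resulting bias. Section 5 treats the decay of the total weight, and Section 6 treats bounded rates. Positive constants $c,C$ may change from line to line and never depend on $M$.

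## 2. Combine-split resampling

### 2.1. Definition

Fix $M\ge2$ and a resampling interval $T>0$. Let $Z_k(x)$ be the unnormalised weight at $x\ge1$ at time $kT$, with $Z_0$ a unit mass at $1$. Write $A$ for the support of $Z$, and
$$K=|A|,\qquad R=\max A,\qquad \rho=M/K .$$
A step of the sampler of [6, Section 3] is as follows.

1. Put one particle at each state of $A$. Send each of the $M-K$ spare particles independently to a uniformly chosen state of $A$.
2. Share $Z(x)$ equally among the particles at $x$.
3. Run the particles independently for time $T$, discard those absorbed, and add up the weights at each state.

The output is $W=Z/|Z|$, where $|Z|\le1$ is the total weight. We set $W=0$ and $R=0$ if $A$ is empty.

The number of particles at a given occupied state is $J\sim1+\mathrm{Bin}(M-K,1/K)$, so
$$\mathbb EJ=\rho,\qquad a:=\mathbb P[J=1]=(1-1/K)^{M-K}\le e^{1-\rho},\qquad \frac1\rho\le\mathbb E\frac1J\le\frac K{M-K+1}.$$

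Let $t=NT$, let $f$ be bounded with $f(0)=0$, and put $f_k=P_{t-kT}f$. Then $Z_k(f_k)=\sum_xZ_k(x)f_k(x)$ is a martingale. Its increment from $k$ to $k+1$ has conditional variance
$$\mathbb E[1/J]\sum_xZ_k(x)^2v_k(x),\qquad v_k(x)=\operatorname{Var}_x f_{k+1}(X(T)).\tag{2.1}$$

### 2.2. Spacings

List $A$ as $x_1<\dots<x_K$, put $x_0=0$, and call $g_i=x_i-x_{i-1}$ the *spacings*. A prime denotes a value after one step.

**Lemma 2.1.** *Tag at least one particle at each $x_i$. Let $l_i$ and $h_i$ be the lowest and highest final positions of these tagged particles, and let $h_0=0$. If $\varphi\ge0$ is convex and $\varphi(0)=0$, then*
$$\sum_j\varphi(g_j')\le\sum_{i=1}^K\big[\varphi((l_i-h_{i-1})_+)+\varphi(h_i-l_i)\big]+\varphi(R'-h_K).$$

*Proof.* The sequence $0,l_1,h_1,\dots,l_K,h_K,R'$ takes values in $A'\cup\{0\}$ and goes from $0$ to $R'$. Every spacing of $A'$ therefore lies inside one of its upward steps, and $\varphi$ is superadditive. ∎

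## 3. Resampling frequency

**Theorem 3.1.** *Fix $t>0$ and use $N=N_M$ steps of length $T=t/N$. Then $\|W_N-\pi_t\|_1\to0$ in probability as $M\to\infty$ if and only if $N/M\to0$.*

The standard limit theorems for SMC keep $N$ fixed, so they do not detect this threshold. We need two lemmas. Put $H=1+MT$ and $\Delta=(R'-R)_+$. In this section constants may depend on $t$ but not on $T$.

**Lemma 3.1.** *Let $X,\tilde X$ be independent copies of $X(T)$ started at $x\le M$. Then*
$$\mathbb E|X-x|^j\le CTMH^{j-1}\quad(1\le j\le4),\qquad \mathbb P[X\ne\tilde X]\ge cTx/H .$$
*For a step from a configuration with $1\le R\le M$,*
$$\mathbb E\Delta^j\le C\rho TMH^j\quad(1\le j\le3),\qquad \mathbb E\,r^{-\Delta}\le C\rho.\tag{3.1}$$

*Proof.* By the branching property, $X-x$ is a sum of $x$ independent, identically distributed variables $Y_i$, with $\mathbb E|Y_i|^j\le CT$. Hence $\Sigma_x=\sum_{i\le x}|Y_i|$ satisfies $\mathbb E\Sigma_x^j\le C(Tx+(Tx)^j)$. This gives the first bound, and also
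$$\mathbb E\Delta^j\le\rho\sum_{d\ge0}\mathbb E(\Sigma_R-d)_+^j\le\rho\,\mathbb E\Sigma_R^{j+1}.$$
The process $r^{-X(s)}$ is a positive local martingale, so $\mathbb Er^{-\Delta}\le1+\rho\sum_{d\ge0}r^d$.

Finally, let $m=\min(x,\lceil1/T\rceil)$. From $m$, the process ends at $m$ with probability at least $c$, and at $m+1$ with probability at least $cmT$. Its largest atom is thus at most $1-cTx/H$. Adding independent summands cannot increase the largest atom, which bounds $\mathbb P[X=\tilde X]$. ∎

Let $\zeta$ be the first $k$ with $R_k>M/2$ or $R_k=0$. For fixed $\delta\in(0,1/6]$ put $\mathcal E_k=\{k<\zeta,\ R_k\ge\delta M\}$.

**Lemma 3.2.** *For $m\le N$,*
$$T\sum_{k<m}\mathbb E[\rho_k;\mathcal E_k]\le C\delta^{-3}H^4(mT+M^{-2}),\tag{3.2}$$
$$\mathbb P\Big[\max_{k\le m}R_k>3\delta M\Big]\le\frac1{\delta M}\sum_{k<m}\mathbb E[\Delta_k;\mathcal E_k]+o(1).\tag{3.3}$$

*Proof.* Consider a step before $\zeta$, so that $\rho\ge2$ and $a\le1/e$. Tag two particles at each state, or one if there is only one. Write $l_i-h_{i-1}=g_i+D_i$. We have
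$$\mathbb Eh_{i-1}\ge e^{-\alpha T}x_{i-1},\qquad \mathbb El_i=e^{-\alpha T}x_i-\tfrac12(1-a)\,\mathbb E_{x_i}|X-\tilde X|,$$
and therefore $\mathbb ED_i\le-cTx_i/H$.

Let $\Psi=\sum_i g_i^3$. Use Lemmas 2.1 and 3.1 and the inequality $(g+D)_+^3\le g^3+3g^2D+3gD^2+|D|^3$. Since $K,R,\rho\le M$, these give
$$\mathbb E\Psi'-\Psi\le-\frac{cT}H\sum_ig_i^2x_i+CTM^2H^3 .$$
Moreover,
$$\sum_i g_i^2x_i\ge\frac1K\Big(\sum_i g_i\sqrt{x_i}\Big)^2\ge\frac{4R^3}{9K}=\frac{4\rho R^3}{9M}.$$
Summing over $k<m\wedge\zeta$, with $\Psi_0=1$, proves (3.2).

If $R$ exceeds $3\delta M$, consider its last visit below $\delta M$ before it first does so. Either $\sum_{k<m}\Delta_k1_{\mathcal E_k}\ge\delta M$, or $\Delta_k>\delta M$ for some $k<m\wedge\zeta$. By (3.1), the second event has probability at most $CM^2r^{\delta M}$ if $N\le M$. If $N>M$, then $H\le1+t$, and the third moment bounds this probability by $C\delta^{-3}/M$. This proves (3.3). ∎

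*Proof of Theorem 3.1.* **Sufficiency.** Suppose that $N/M\to0$, that is, $MT\to\infty$. By (3.1), (3.2) and Jensen's inequality,
$$\sum_{k<N}\mathbb E[\Delta_k;\mathcal E_k]\le CN\log(C\delta^{-3}H^4)=o(M).$$
Thus $\max_kR_k\le3\delta M$ with probability tending to one.

For $|f|\le1$, stop the martingale $Z_k(f_k)$ when $R$ first exceeds $3\delta M$. Until then $\mathbb E[1/J]\le6\delta$. By (2.1), the stopped martingale has variance at most
$$6\delta\sum_{k,x}\mathbb EZ_k(x)\,v_k(x)=6\delta\operatorname{Var}f(X(t))\le6\delta .$$
As $\delta$ is arbitrary, $Z_N(f)\to P_tf(1)$ in probability. Normalising and applying Scheffé's lemma gives the claim.

**Necessity.** Pass to a subsequence along which $H$ is bounded, and let constants depend on the bound. Take a small $s\in(0,t/2)$ and put $m=\lfloor s/T\rfloor$.

The probability that all particles are absorbed in one of the $N$ steps is at most $N(\gamma T)^M\to0$. So (3.1)–(3.3) with $\delta=1/6$ give $\mathbb P[\zeta\le m]\le Cs+o(1)$. Fix $s$ such that $(C+\sigma)s\le1/4$.

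We next show that $R$ reaches order $M$. Consider a step before $\zeta$. The non-spare particle at $R$ ends at a position $X$ that dominates $R-\mathrm{Bin}(R,\gamma T)$, so $\mathbb Ee^{-X}\le e^{-R}(1+CTR)$. Also $\mathbb P[X=R]\ge c$. Independently, each of at least $M/2$ spare particles is sent to $R$ and ends above $R$ with probability at least $cRT/K\ge cT$. Hence
$$\mathbb Ee^{-R'}\le e^{-R}(1+CTR-2cMT).$$
It follows that $y_k=\mathbb E[e^{-R_k};k<\zeta]$ satisfies
$$y_{k+1}\le(1-cMT)y_k+CMTe^{-cM/C}.$$
So there is a $\delta\in(0,1/6]$ with $y_k\le Ce^{-2\delta M}$ for $m/2\le k<m$. Use this $\delta$ in $\mathcal E_k$. For these $k$ and large $M$,
$$\mathbb E[Z_k(1);\mathcal E_k]\ge e^{-\sigma s}-\mathbb P[\zeta\le m]-Ce^{-\delta M}\ge\tfrac12 .$$
Summing over these $k$, the Cauchy-Schwarz inequality and (3.2) give
$$T\sum_k\mathbb E\Big[\frac{Z_k(1)^2}{\rho_k};\mathcal E_k\Big]\ge\frac{\big(T\sum_k\mathbb E[Z_k(1);\mathcal E_k]\big)^2}{T\sum_k\mathbb E[\rho_k;\mathcal E_k]}\ge c .$$

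Take $f=1_{\{1\}}-\pi_t(1)1_{\{x>0\}}$. Since $\pi_v(1)$ is strictly decreasing in $v$, we have $f_{k+1}(1)\ge c$ for these $k$. Therefore
$$v_k(1)\ge P_T(1,0)P_T(1,1)f_{k+1}(1)^2\ge cT,$$
and (2.1) yields $\mathbb E[Z_N(f)^2]\ge c$. As $|Z_N(f)|\le|W_N(1)-\pi_t(1)|\le1$, the sampler is not consistent. ∎

## 4. Continuous resampling

### 4.1. Idea and result

To describe the failure precisely, we resample continuously, as the Fleming-Viot system does. To first order in $T$, a single particle jumps during a step. We therefore define $(Z_t)_{t\ge0}$ as the jump process in which a fraction $1/j$ of $Z(x)$ is transferred to $y=x\pm1$ at rate
$$j\,\mathbb P[J=j]\,q(x,y).$$
Weight transferred to $0$ is lost. Since $Z_s(P_{t-s}f)$ is a martingale, the weights remain unbiased.

The support $(A_t)$ is itself a Markov process, whose generator we call $L$. Put $b=\rho-a$. A point $x\in A$ *moves* to $y$ at rate $a\,q(x,y)$, and is *copied* to $y$ at rate $b\,q(x,y)$. Coinciding points merge, and points at $0$ are deleted. We have $a=0$ only when $K=1$, and $b=0$ only when $K=M$. So $(A_t)$ is irreducible on the non-empty sets of at most $M$ positive integers.

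The top state $R$ goes up at rate $\rho\beta R$ and down at rate $a\gamma R$. Since $a\approx e^{1-\rho}$, these rates balance at the unique solution $\rho_*>1$ of
$$\rho_*e^{\rho_*-1}=\gamma/\beta .$$
For constant rates, a branching-coalescing walk admits a Bernoulli product measure behind its front [9]. Its density $b/\rho$ equals $1-r$ at the balance point. This suggests the following result.

**Theorem 4.1.** *The process $(A_t)$ is positive recurrent. Under its stationary law $\nu$, as $M\to\infty$,*
$$\rho\to\rho_*,\qquad \frac RM\to\frac1{(1-r)\rho_*},\qquad \frac{\#\{i:g_i=k\}}K\to u_k\quad(k\ge1)$$
*in probability.*

The LCD thus appears as the law of the spacings, which make no use of the weights.

### 4.2. Proof of convergence

Write $\langle\cdot\rangle$ for expectation under $\nu$, and let $\Gamma_m=\sum_i(g_i-m)_+$. We use two standard facts about irreducible chains [11].

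- If $V\ge0$ has finite sublevel sets and $LV\le-1$ outside a finite set, the chain is non-explosive and positive recurrent.
- If then $LF\le g-f$ with $F,f,g\ge0$, we have $\langle f\rangle\le\langle g\rangle$.

**Lemma 4.1.** *The process $(A_t)$ is non-explosive and positive recurrent, and*
$$\beta x\,\langle\rho;R=x\rangle=\gamma(x+1)\,\langle a;R=x+1\rangle\qquad(x\ge1).\tag{4.1}$$
*For $m\ge1$ and $y\ge2$,*
$$\langle\rho\rangle\le\frac2r,\qquad\langle\rho R^2\rangle\le CM^2,\qquad\langle b\Gamma_m^2\rangle\le\frac{CM^2}m,\qquad\langle\rho R;\rho>y\rangle\le\frac{CM}{y^{1/3}}.\tag{4.2}$$

*Proof.* Put $d_i=\gamma x_i+\beta x_{i-1}$. The spacing $g_i$ decreases by one at rate $\rho d_i$, and increases by one at rate $a(\beta x_i+\gamma x_{i-1})\le ad_i$. Spacings of size zero disappear, and new spacings have size one.

For $m\ge0$ let $\Phi_m=\sum_i\sum_{j=0}^{g_i-1}(j-m)_+$. Spacings of size zero or one contribute nothing to it, so
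$$L\Phi_m\le-b\sum_id_i(g_i-m)_++\rho\sum_id_i1_{\{g_i>m\}}.$$
Now $\sigma(x_i+x_{i-1})/2\le d_i\le\sigma R$, and $x_i\ge\sum_{j\le i}(g_j-m)_+$. The resulting lower bound on the first sum telescopes, giving
$$L\Phi_m\le-\tfrac12\sigma b\,\Gamma_m^2+\sigma\rho R\,\#\{i:g_i>m\}.\tag{4.3}$$
Also $L(R^2)\le2R^2(b\beta-a\alpha)+\sigma MR$. Since $\Gamma_0=R$, the function $V=R^2+4\Phi_0$ satisfies
$$LV\le-2(b\gamma+a\alpha)R^2+5\sigma MR\le-\alpha\rho R^2+CM^2 .$$
This proves non-explosion, positive recurrence and the second bound in (4.2). The third follows from (4.3), because $\#\{i:g_i>m\}\le R/m$.

Equation (4.1) balances the flows into and out of the finite set $\{R\le x\}$. Dividing it by $\beta x$ and summing gives the first bound.

On $\{\rho>y\}$ we have $R\le mM/y+\Gamma_m$ and $\rho\le2b$. Hence
$$\langle\rho R;\rho>y\rangle\le\frac{mM}y\langle\rho\rangle+\big(2\langle\rho\rangle\langle b\Gamma_m^2\rangle\big)^{1/2}.$$
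Taking $m=\lceil y^{2/3}\rceil$ gives the last bound. ∎

Let $U_k$ be the number of $x\in A$ for which $x+1,\dots,x+k$ are all vacant, so that $U_0=K$. Let $S=a/\rho$ and $s(z)=ze^{1-1/z}$, with $s(0)=0$. The function $s$ is a continuous increasing bijection of $[0,1]$, and
$$\max_{1\le K\le M}|S-s(K/M)|\to0.\tag{4.4}$$
Indeed, both terms are at most $\varepsilon$ when $K\le\varepsilon M$, and $\log a=1-\rho+O(M/K^2)$ otherwise.

The next proof uses the entropy production method of Guo, Papanicolaou and Varadhan [7].

**Lemma 4.2.** *For each $k\ge1$, $\langle(U_k-SU_{k-1})^2\rangle=o(M^2)$.*

*Proof.* **Step 1: a nearly invariant measure.** Indicate dependence on $K$ by a subscript. Put $\mu(A)=w_{|A|}$, where $w_1=1$ and $w_{K+1}a_{K+1}=w_Kb_K$. For $A\ne B$ let $\omega(A,B)=\mu(A)L(A,B)$. Let $\lambda(B)$ be the total rate of leaving $B$, and let $\lambda^*(B)=\sum_{A\ne B}\omega(A,B)/\mu(B)$.

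A set $B$ can be reached by a move to a vacant state, by a move that merges or absorbs a point, or by a copy. Listing these, with $x,y\ge1$, gives
$$\lambda^*(B)=\rho\sum_{x\notin B,\,y\in B}q(x,y)+a\sum_{x,y\in B,\,x\neq y}q(x,y)+b\gamma1_{\{1\notin B\}},$$
$$\lambda(B)=\rho\sum_{x\in B,\,y\notin B}q(x,y)+a\sum_{x,y\in B,\,x\neq y}q(x,y)+a\gamma1_{\{1\in B\}}.$$
The rates into any $y\ge1$ exceed the rates out of it by $\beta(y-1)+\gamma(y+1)-\sigma y=\alpha$. Therefore
$$\lambda^*-\lambda=\alpha M+\gamma b\le CM.$$
Also $\langle\lambda\rangle\le\sigma M\langle R\rangle\le CM^2$.

**Step 2: the density $f=\nu/\mu$ varies slowly.** Stationarity gives
$$\sum_{A\ne B}\omega(A,B)f(A)\log\frac{f(A)}{f(B)}\le0 .$$
To see this, truncate $\log f$ to $[-n,n]$. The sum is then zero and each term is at least $-\omega(A,B)f(B)$, which is summable, so Fatou's lemma applies.

Since $(\sqrt p-\sqrt{p'})^2\le p\log(p/p')-p+p'$, we obtain
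$$\sum_{A\ne B}\omega(A,B)\big(\sqrt{f(A)}-\sqrt{f(B)}\big)^2\le\langle\lambda^*-\lambda\rangle\le CM .$$
By the Cauchy-Schwarz inequality,
$$\sum_{A\ne B}\omega(A,B)|f(A)-f(B)|\le CM^{3/2}.\tag{4.5}$$

**Step 3: inserting a point.** Consider the pairs $(A,x)$ with $K=|A|<M$ and $x$ counted by $U_k(A)$. Put $A^+=A\cup\{x+k\}$. The map $(A,x)\mapsto(A^+,x)$ is a bijection onto the pairs in which $x$ and $x+k$ are consecutive points. A given set has $U_{k-1}-U_k$ such points $x$.

Join $A$ to $A^+$ by copying $x$ to $x+1$ and moving the copy up $k-1$ times. Every edge of this path has $\omega\ge w_Kb_K\beta x$, and any one edge determines $(A,x)$. So (4.5) gives
$$\sum_{(A,x)}x\,\big|b_K\nu(A)-a_{K+1}\nu(A^+)\big|\le CM^{3/2}.$$
Without the factor $x$ the sum is at most $CM^{3/4}$, because the terms with $x\le M^{3/4}$ contribute at most $M^{3/4}\langle\rho\rangle$.

Put $F=(U_k-SU_{k-1})/M$. Then $|F|\le1$, and $F(A^+)-F(A)\to0$ uniformly by (4.4). Since $bU_k\le M$, it follows that
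$$\langle bU_kF\rangle-\langle a(U_{k-1}-U_k)F\rangle=o(M).$$
The left side equals $M\langle\rho F^2\rangle$, and $\rho\ge1$. ∎

*Proof of Theorem 4.1.* By (4.2), $(K/M,R/M)$ is tight in $(0,1]\times[0,\infty)$. Let $(z,\ell)$ be a subsequential limit in law. Lemma 4.2 gives
$$U_k/M-(K/M)\,s(K/M)^k\to0\quad\text{in probability}.\tag{4.6}$$
Counting spacings shows that $|R-\Gamma_m-\sum_{k<m}U_k|\le m$. Hence $\Gamma_m/M$ converges, jointly with the other variables, to $\ell-z\sum_{k<m}s(z)^k$. This is non-negative for every $m$, which forces $z<1$.

As $b\ge\rho-1$, Fatou's lemma and (4.2) give
$$\mathbb E\Big[(1/z-1)\Big(\ell-z\sum_{k<m}s(z)^k\Big)^2\Big]\le C/m .$$
Thus $\ell=z/(1-s(z))$. This is strictly increasing in $z$, so $z$ is a function of $\ell$.

Multiply (4.1) by $\chi(x/M)/M$, with $\chi$ continuous and compactly supported, and sum over $x$. The last bound in (4.2) lets us pass to the limit, giving
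$$\mathbb E\big[(\ell/z)(\beta-\gamma s(z))\chi(\ell)\big]=0 .$$
Hence $s(z)=r$ almost surely, that is, $z=1/\rho_*$. The first two limits follow, and (4.6) gives the third. ∎

### 4.3. Averaging over time

In [6] the LCD is estimated by pooling the output over many times. This does not remove the error. Let $\bar W_t=t^{-1}\int_0^tW_v\,dv$.

**Theorem 4.2.** *There are constants $\varepsilon_M\to0$ such that, almost surely,*
$$\liminf_{t\to\infty}\|\bar W_t-u\|_1\ge\tfrac12r(1-r)(\rho_*-1)-\varepsilon_M .$$

*Proof.* Transfers between states $1$ and $2$ give $W(1)$ the drift $2\gamma W(2)-\beta W(1)$. Absorption never increases $W(1)$, and at rate $a\gamma$ it sets $W(1)$ to zero. The total drift is therefore at most $2\gamma W(2)-(\beta+a\gamma)W(1)$.

The process $W_t(1)$ is bounded and jumps at a bounded rate, so its martingale part is $o(t)$ almost surely. Put $\varepsilon_M=\frac12\langle|a-r\rho_*|\rangle$. This tends to zero by Theorem 4.1, since $e^{1-\rho_*}=r\rho_*$. The ergodic theorem for $(A_t)$ now gives
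$$\liminf_{t\to\infty}\big(\bar W_t(2)-\theta\,\bar W_t(1)\big)\ge-\varepsilon_M,\qquad\theta=\tfrac12r(1+\rho_*)<1 .$$
On the other hand, $u_2-\theta u_1=-\frac12r(1-r)(\rho_*-1)$. ∎

## 5. The decay rate of the total weight

Under continuous resampling, $|Z_t|$ is an unbiased estimate of $\mathbb P[X(t)>0]$. The usual SMC estimator of $\alpha$ is then $-t^{-1}\log|Z_t|$. (The estimator in [6] is the different, bounded quantity $\gamma W_t(1)$.) Its error grows linearly with the number of particles.

**Theorem 5.1.** *For every $M\ge2$, $-t^{-1}\log|Z_t|$ converges almost surely to a constant $\Lambda_M$, and*
$$(2\log2-1)(\sqrt\gamma-\sqrt\beta)^2\,\langle R\rangle\le\Lambda_M\le CM .$$
*Here $\langle R\rangle\ge rM/2$, and $\liminf_M\langle R\rangle/M\ge1/((1-r)\rho_*)$.*

The reason is that weight near the origin is likely to be absorbed completely in finite time. Call $x\in A_t$ *immortal* if, at every later time, some of its weight is still unabsorbed. Let $I_t$ be the lowest immortal state, and let $(\mathcal F_t)$ be the natural filtration.

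**Lemma 5.1.** *For $y\in A_t$,*
$$\mathbb P[I_t\le y\mid\mathcal F_t]=\frac{2y}{y+R_t}.$$

*Proof.* For $v\ge t$, let $Y_v$ be the highest state holding weight that was in $\{1,\dots,y\}$ at time $t$. Put $Y_v=0$ if there is none. Then $Y$ goes up by one at rate $\rho\beta Y$ and down by one at rate $a\gamma Y$. While $0<Y<R$, the two processes never jump together.

As in Pólya's urn, the upward jumps contribute no drift to $Y/(Y+R)$, and neither do the downward jumps. This holds whatever the values of $\rho$ and $a$. The ratio is thus a bounded martingale until $Y\in\{0,R\}$, which happens no later than the next visit of $A$ to $\{1\}$. Once $Y=R$, the two agree forever. Optional stopping gives the formula. ∎

*Proof of Theorem 5.1.* Let $0=\tau_0<\tau_1<\cdots$ be the times at which $A$ enters $\{1\}$. The process $W$ regenerates at these times and $|Z_t|$ is non-increasing, so $\Lambda_M$ exists in $[0,\infty]$.

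**Lower bound.** Lemma 5.1 gives
$$\mathbb E[I_t\mid\mathcal F_t]\ge\int_0^{R_t}\frac{R_t-x}{R_t+x}\,dx=(2\log2-1)R_t .$$
Immortality is decided by the next regeneration time, so the integrals of $I$ over successive cycles are independent and identically distributed. Consequently,
$$\lim_n\frac1{\tau_n}\int_0^{\tau_n}I_t\,dt\ge(2\log2-1)\langle R\rangle.\tag{5.1}$$

Put $\kappa=(\sqrt\gamma-\sqrt\beta)^2$. Let $\tilde Z$ undergo the same transfers as $Z$, and in addition let its weight at $x$ grow at rate $\kappa x$. The function $h(x)=r^{-x/2}$ satisfies $\sum_yq(x,y)(h(y)-h(x))=-\kappa xh(x)$. Hence $\tilde Z_t(h)$ is a non-negative supermartingale, and it is almost surely bounded.

The total $|Z_{\tau_n}|$ is a finite sum over the routes that weight has taken up to time $\tau_n$. Each of these routes passes only through immortal states. Therefore
$$|Z_{\tau_n}|\exp\Big(\kappa\int_0^{\tau_n}I_t\,dt\Big)\le|\tilde Z_{\tau_n}|\le\sup_t\tilde Z_t(h)<\infty .$$
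With (5.1), this proves the lower bound. The statements about $\langle R\rangle$ follow from $\langle R\rangle\ge\langle K\rangle\ge M/\langle\rho\rangle$ and from Theorem 4.1.

**Upper bound.** A transfer of a fraction $1/j$ from the top state leaves at least $1/j$ of its weight at the new top state. Other transfers do not reduce the top weight. Since $\mathbb EJ^2\le\rho^2+\rho$, Jensen's inequality gives $\mathbb E[J\log J]\le\rho\log(1+\rho)$. By the renewal-reward theorem,
$$\Lambda_M\le\sigma\langle R\rho\log(1+\rho)\rangle .$$
This is at most $CM$, on integrating the last bound in (4.2) against $dy/(1+y)$ and using $\langle\rho R\rangle\le CM$. ∎

## 6. Example: birth-death processes with bounded rates

When the rates are bounded, as for the M/M/1 queue, the long-run failure does not need frequent resampling. We return to the sampler of Section 2, and restart it at $1$ whenever all particles are absorbed.

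**Theorem 6.1.** *Let $X$ be a birth-death process whose rates from positive states lie in a compact subset of $(0,\infty)$. Fix $T>0$ and any probability distribution $u$ on $\{1,2,\dots\}$. There is a $c>0$ such that, for every $M\ge2$, almost surely,*
$$\limsup_{N\to\infty}\frac1N\sum_{k<N}\|W_k-u\|_1\ge c .$$

*Proof.* The size of a particle's displacement is dominated by a fixed Poisson variable. For each $d$, the probabilities $P_T(x,y)$ with $x\ge1$ and $|x-y|\le d$ are bounded below.

Tag all the particles. As $\rho\to\infty$ we have $J\to\infty$ in probability, uniformly in $M$. So each of the events
$$h_K\ge R+2,\qquad h_{i-1}\ge x_{i-1},\qquad l_i\le x_i-3\quad(\text{for }x_i\ge3)$$
has probability tending to one. Comparison with a single particle from each state supplies uniform integrability. Hence there is a $\rho_0$, independent of $M$, such that $\rho\ge\rho_0$ implies
$$\mathbb ER'-R\ge1,\qquad\mathbb Ee^{l_i-h_{i-1}}\le e^{g_i-2}\quad(x_i\ge3).$$
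For any $\rho$, the corresponding bounds are $-C$ and $Ce^{g_i}$.

Let $G=\sum_i(e^{g_i}-1)$. By Lemma 2.1, $\mathbb EG'$ is at most $e^{-2}G$ or $CG$ in the two cases, plus a constant depending on $M$. Once $G$ is large enough, the drift of $\log G$ is thus at most $-1$ if $\rho\ge\rho_0$, and at most $C$ otherwise.

The largest spacing changes by at most one plus twice the largest displacement, and it differs from $\log G$ by at most $1+\log M$. For fixed $M$, the increments of $R$ and $\log G$ therefore have bounded second moments, and the martingale strong law applies.

Let $B_N=\#\{k<N:\rho_k<\rho_0\}$, and suppose that $\limsup B_N/N<1/(C+1)$. Then
$$R_N\ge N-(C+1)B_N-o(N)\to\infty,$$
so $G_N\ge e^{R_N/M}-1\to\infty$. But then $\log G_N\le-N+(C+1)B_N+o(N)\to-\infty$, a contradiction. Hence $\limsup B_N/N\ge1/(C+1)$ almost surely.

Choose $x,y$ with $u_x>0$ and $u_y\le u_x/2$. If $\rho_k<\rho_0$, then with probability at least $1/2$ there are at most $2\rho_0$ particles at $x$. So with conditional probability at least $\frac12P_T(x,y)^{2\rho_0}$, every particle at $x$ goes to $y$. On that event $W_{k+1}(y)\ge W_k(x)$, whence
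$$\|W_k-u\|_1+\|W_{k+1}-u\|_1\ge u_x/2 .$$
A further application of the martingale strong law completes the proof. ∎

## 7. Conclusion

Uniform combine-split resampling is unbiased at every step, yet on an infinite state space it can spend any additional particles on additional states. For the linear birth-death process, consistency at a fixed time holds exactly when there are $o(M)$ resampling steps. A fixed resampling interval, as used in [6], lies on the safe side of this threshold. With bounded rates, no fixed interval is safe in the long run.

Our proofs use the fact that every occupied state receives particles according to the same law. They do not apply to reallocation that depends on the weights, which [6] also permits. It would be useful to know how little dependence on the weights is enough to restore consistency at all resampling frequencies.
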